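# A Short Proof of Nearly-Linear Time $O(k)$-Approximation for $k$-Anonymity

Claude

*Autonomous unpublished manuscript*

## Abstract

A table is $k$-anonymous if each of its rows occurs at least $k$ times. Aydin, Lin, Woodruff and Zhong showed that a table with $n$ records and $d$ attributes can be made $k$-anonymous in time $\widetilde O(nd+n\cdot(n/k)^{1/C^2+o(1)})$, for any constant $C$, while suppressing $O(k)$ times the minimum number of entries. We give a short, self-contained proof of this theorem. Our algorithm sorts the records by random subsets of the attributes, and links each record to another member of the first bucket of size at least $k$ that contains it. It needs no Euclidean embedding, nearest neighbor search or choice of centers, and the only tail bound in the analysis is Markov's inequality. The approximation ratio improves from $O(C^6k)$ to $O(C^2k)$, and the $o(1)$ disappears from the exponent. The same algorithm runs in $O(\log n)$ rounds in the Massively Parallel Computation (MPC) model.

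## 1 Introduction

Deleting names from a table of personal data does not make it safe to publish, because a few ordinary attributes can together single out a person. The notion of $k$-anonymity [Swe02] guards against this by requiring every published record to coincide with at least $k-1$ others. In the suppression model, the publisher meets this requirement by replacing entries with $\star$, and wants to replace as few as possible. Table 1 gives an example.

| Job | City | Language | | Job | City | Language |
|---|---|---|---|---|---|---|
| Nurse | Lyon | French | → | Nurse | $\star$ | French |
| Nurse | Lille | French | → | Nurse | $\star$ | French |
| Pilot | Basel | German | → | $\star$ | Basel | $\star$ |
| Baker | Basel | Italian | → | $\star$ | Basel | $\star$ |

*Table 1: A 2-anonymization of cost 6.*

Minimizing the number of stars is NP-hard [MW04]. Aggarwal et al. [AFK+05] gave an $O(k)$-approximation in time $O(n^2k)$. The ratio $O(\log k)$ is attainable in time $n^{O(k)}$ [PS07, KT12]. Aydin, Lin, Woodruff and Zhong [ALWZ25] were the first to achieve the ratio $O(k)$ in nearly-linear time.

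Their proof, the only one we know of, solves a geometric clustering problem along the way. It maps the records to Euclidean space, applies the Johnson–Lindenstrauss lemma, and invokes the locality-sensitive hashing (LSH) scheme of [AI08]. It then computes approximate $k$-nearest neighbor lists for a random sample and attaches every other point to a nearby sampled point. Finally, it builds clusters from a sequence of maximal independent sets and bounds their radii by induction. We ask how much of this is needed.

> *Question: Can the same guarantee be proved by an elementary argument that works directly on the table?*

### 1.1 Our Contributions

We show that it can.

**Theorem 1.1.** *Let $\varepsilon\in(0,1]$. Given $k$ and a table $T$ of $n$ records in $\Sigma^d$, one can compute, with high probability, an $O(k/\varepsilon)$-approximate solution to $k$-anonymity on $T$ in time $\widetilde O\big(nd+n\cdot(n/k)^{\varepsilon}\big)$.*

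Taking $\varepsilon=\min\{1,1/C^2\}$ gives Theorem 1.1 of [ALWZ25] for all $n$, $d$, $k$ and $\Sigma$. The proof rests on three observations.

1. **An optimal group hashes as a unit.** Its members agree outside one common set of attributes. A random set of attributes that avoids this set puts the whole group in one bucket. So we only need to count bucket sizes, and never need to collect $k$ neighbors from different hash tables.
2. **One pointer per record enforces the size constraint.** Arrange each large bucket in a cycle, and let each record point to its successor in its first large bucket. Every connected component then contains an entire large bucket.
3. **False collisions need not be detected.** If the cycles are random, a distant record in the bucket of $p$ becomes the successor of $p$ with probability at most $1/(k-1)$. We can therefore tolerate about $k$ distant records per bucket. This is why the runtime involves $(n/k)^\varepsilon$ rather than $n^\varepsilon$.

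The algorithm is also easy to parallelize, as we show in Appendix A.

**Theorem 1.2.** *Let $\varepsilon\in(0,1]$. A fully scalable MPC algorithm computes, with high probability, an $O(k/\varepsilon)$-approximate solution to $k$-anonymity in $O(\log n)$ rounds and $\widetilde O\big(nd+n\cdot(n/k)^{\varepsilon}\big)$ total space.*

For this ratio, Theorem 1.2 of [ALWZ25] uses a superlogarithmic number of rounds and $\widetilde O(nd+n^{1+\varepsilon+o(1)}k)$ space. We do not reprove their intermediate result on Euclidean clustering, which our argument bypasses.

### 1.2 Related Work

The reduction to a light forest whose trees have at least $k$ vertices is due to [AFK+05]. We reprove it as Lemma 3.1, using the tree-doubling argument for metric TSP (see [RSL77]).

Hashing by sampled coordinates goes back to [IM98, KOR00]. Building many hash functions from one small pool is also a known device [AI06, DKT17, Chr17]. We use it to keep the term $nd$ additive. Hashing at geometrically increasing scales was applied to minimum-size clustering in [EMMZ22], on which [ALWZ25] builds. More recently, [BFO+26] treated the maximum-radius version of that problem in doubling metrics, using hash functions that split each small ball into few buckets.

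Sets of at least $k$ records that agree on some attributes appear as frequent itemsets in [PS07, KT12]. The greedy heuristic of [BNN13] searches a given list of suppression patterns for such sets and removes each one it finds. Our patterns are random, and our analysis relies on never removing a record.

## 2 Preliminaries

**Notation.** The table $T$ consists of $n$ records in $\Sigma^d$. Records in different rows are treated as distinct even if their entries are equal. We assume $2\le k\le n$, since the case $k=1$ is trivial. We write $\operatorname{dist}(p,q)$ for the number of attributes on which $p$ and $q$ differ. For $P\subseteq T$, let $V(P)\subseteq[d]$ be the set of attributes that are not constant on $P$.

A symbol fits in a machine word, and $\widetilde O$ hides factors polylogarithmic in $nd$. "With high probability" means with probability at least $1-n^{-c}$, for any desired constant $c$.

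### 2.1 $k$-Anonymity

**Definition 2.1** ($k$-anonymity by suppression). A solution is a partition $\mathcal P$ of $T$ into groups of size at least $k$. Its cost is $\sum_{P\in\mathcal P}|P|\cdot|V(P)|$. The minimum cost is denoted by $\mathrm{OPT}$.

This agrees with the definition by stars. Starring $V(P)$ in each group $P$ gives a $k$-anonymous table. Conversely, in any $k$-anonymization, each class $P$ of records with equal outputs has size at least $k$ and has all of $V(P)$ starred.

For the analysis, fix an optimal partition. Let $Q(p)$ be the group that contains $p$, and put $w(p)=|V(Q(p))|$. Then
$$\mathrm{OPT}=\sum_{p\in T}w(p).$$

**Definition 2.2** (Keys and buckets). A *key* is a set $K\subseteq[d]$. Its *buckets* are the classes of records of $T$ that agree on all attributes in $K$. A bucket is *large* if it has at least $k$ records.

## 3 A Simple Nearly-Linear Time Algorithm

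We first reduce the problem to choosing one short pointer per record so that all connected components have size at least $k$. We then read the pointers off the buckets of random keys.

### 3.1 Reduction to Choosing Pointers

For a map $f:T\to T$, let $G_f$ be the undirected graph on $T$ with edges $\{p,f(p)\}$.

**Lemma 3.1.** *If every component of $G_f$ has at least $k$ vertices, then in $O(n)$ time we can find a solution of cost at most $4k\sum_{p\in T}\operatorname{dist}(p,f(p))$.*

*Proof.* List each component in the preorder of a spanning tree. A depth-first walk uses each tree edge twice. By the triangle inequality, the distances between consecutive records, summed over all lists, are therefore at most $2\sum_p\operatorname{dist}(p,f(p))$.

Cut each list into consecutive groups of between $k$ and $2k-1$ records. An attribute that is not constant on a group $P$ changes between two consecutive records of $P$. Hence $|V(P)|$ is at most the sum of the consecutive distances within $P$. Multiplying by $|P|\le 2k$ and summing over the groups proves the lemma. □

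### 3.2 Choosing the Pointers

Set
$$\ell=\Big\lceil 2\ln\frac{n}{k-1}\Big\rceil\ge 1,\qquad N=\big\lceil 3e^{\varepsilon\ell/2}\big\rceil .$$
Since $\frac n{k-1}\le e^{\ell/2}\le \frac{4n}k$ and $N\le 4e^{\varepsilon\ell/2}$, we have
$$N\le 16\,(n/k)^{\varepsilon}\qquad\text{and}\qquad Ne^{-\ell}\le\frac{4(k-1)}{n}.\tag{1}$$
Let $R_{\max}$ be the least power of two greater than $d$.

---

**Algorithm 1** $k$-Anonymity via Random Keys

1. Start with every pointer $f(p)$ undefined.
2. For $R=1,2,4,\dots,R_{\max}$, run *phase $R$* with fresh randomness:

   (a) If $R<R_{\max}$, draw a *pool* $A_1,\dots,A_{2\ell}\subseteq[d]$ by putting each attribute in each set independently with probability $1/R$. Form $N$ keys $\bigcup_{i\in I}A_i$, each from an independent, uniformly random $\ell$-element set $I\subseteq[2\ell]$. If $R=R_{\max}$, use the single key $\emptyset$.

   (b) For each key in turn, arrange each of its large buckets in a uniformly random cycle. For every record $p$ on such a cycle that has no pointer yet, let $f(p)$ be its successor.
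3. Return the solution that Lemma 3.1 builds from $f$.

---

Buckets are always formed from the whole table, including records that already have pointers. The last key has $T$ as its only bucket, so every record receives a pointer.

**Lemma 3.2.** *Every component of $G_f$ has at least $k$ vertices.*

*Proof.* Fix a component. Let $K$ be the first key at which one of its records, say $p$, receives a pointer, and let $B$ be the large bucket of $K$ that contains $p$. The successor of $p$ in $B$ is $f(p)$, so it lies in the component. By the choice of $K$ it had no pointer before, so it too points to its successor in $B$. Continuing around the cycle shows that the component contains all of $B$. □

The next lemma analyzes a single phase.

**Lemma 3.3.** *Fix any outcome of the phases before phase $R$ in which $p$ has received no pointer.*

*(i) If $R\ge 64\,w(p)/\varepsilon$, then $p$ receives a pointer in phase $R$ with probability at least $3/4$.*

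*(ii) Let $X=\operatorname{dist}(p,f(p))$ if $p$ receives a pointer in phase $R$, and let $X=0$ otherwise. Then $\mathbb E[X]\le 5R$.*

*Proof.* If $R=R_{\max}$, then $p$ surely receives a pointer and $X\le d<R$. So assume $R<R_{\max}$.

(i) Call a pool set *bad* if it meets $V(Q(p))$. If a key uses no bad set, then all of $Q(p)$ lies in one of its buckets. That bucket is large, so $p$ has a pointer once this key has been processed.

Each pool set is bad with probability at most $w(p)/R\le\varepsilon/64$. The expected number of bad sets is thus at most $\varepsilon\ell/32$. By Markov's inequality, there are at most $\varepsilon\ell/4$ bad sets, except with probability $1/8$.

Fix such a pool, and draw the $\ell$ indices of a key one at a time. At least $\ell$ indices are available at each draw, so the key uses no bad set with probability at least $(1-\varepsilon/4)^\ell\ge e^{-\varepsilon\ell/2}$. The keys are independent given the pool. All $N$ of them therefore use a bad set with probability at most $\exp(-Ne^{-\varepsilon\ell/2})\le e^{-3}<1/8$. The total failure probability is at most $1/4$.

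(ii) Let $q$ be a record at distance $x>R$ from $p$. The two records agree on a given key only if its $\ell$ pool sets all miss the $x$ attributes on which they differ. This has probability $(1-1/R)^{\ell x}\le e^{-\ell x/R}$.

The keys alone determine the bucket, if any, in which $p$ receives its pointer. Given the keys, $f(p)$ is uniform among the other members of that bucket, of which there are at least $k-1$. A union bound over the keys gives
$$\Pr[\,f(p)\text{ is set to }q\text{ in phase }R\,]\le\frac{Ne^{-\ell x/R}}{k-1}.$$
The function $xe^{-\ell x/R}$ is decreasing for $x\ge R$. Hence $q$ contributes at most $RNe^{-\ell}/(k-1)$ to $\mathbb E[X]$, which is at most $4R/n$ by (1). There are at most $n$ such records $q$. The records within distance $R$ of $p$ contribute at most $R$ in total. □

*Proof of Theorem 1.1.* We first bound the expected length of the pointer of a record $p$.

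If $w(p)=0$, then $Q(p)$ consists of at least $k$ equal records. The first key of phase $1$ is $[d]$, so $p$ receives its pointer there and $\operatorname{dist}(p,f(p))=0$.

Otherwise, let $R_0$ be the least power of two that is at least $64\,w(p)/\varepsilon$, so that $R_0<128\,w(p)/\varepsilon$. By Lemma 3.3(i), $p$ enters phase $2^iR_0$ without a pointer with probability at most $4^{-i}$. Lemma 3.3(ii) now gives
$$\mathbb E\big[\operatorname{dist}(p,f(p))\big]\le\sum_{R=1,2,4,\dots,R_0/2}5R+\sum_{i\ge0}4^{-i}\cdot5\cdot2^iR_0\le 15R_0=O\big(w(p)/\varepsilon\big).$$

Summing over $p$ and applying Lemmas 3.1 and 3.2, we see that Algorithm 1 always returns a valid solution, and that its expected cost is $O(k/\varepsilon)\cdot\mathrm{OPT}$. By Markov's inequality, the cost is at most twice its expectation with probability at least $1/2$. The cheapest of $\lceil c\log_2 n\rceil$ independent runs is therefore an $O(k/\varepsilon)$-approximation with probability at least $1-n^{-c}$.

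It remains to bound the runtime. For each pool set $A_i$, sort the records by their restrictions to $A_i$, and label each record with the rank of its restriction among the distinct ones. This takes $O(nd\log n)$ time per pool set. Two records agree on the key $\bigcup_{i\in I}A_i$ exactly when their labels agree for all $i\in I$. The buckets of a key can thus be found by sorting $\ell$-tuples of labels, in $O(n\ell\log n)$ time, and step 2(b) takes a further $O(n)$ time per key.

One phase therefore takes $O\big((nd+nN)\,\ell\log n\big)$ time, where $\ell=O(\log n)$. There are $O(\log n)$ runs of $O(\log 2d)$ phases each, and the cost of a solution can be computed in $O(nd)$ time. By (1), the total is $\widetilde O\big(nd+n\cdot(n/k)^\varepsilon\big)$. □

## References

[AFK+05] G. Aggarwal, T. Feder, K. Kenthapadi, R. Motwani, R. Panigrahy, D. Thomas, and A. Zhu. Approximation algorithms for k-anonymity. *Journal of Privacy Technology*, 2005.

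[AI06] A. Andoni and P. Indyk. Efficient algorithms for substring near neighbor problem. In *SODA*, 2006.

[AI08] A. Andoni and P. Indyk. Near-optimal hashing algorithms for approximate nearest neighbor in high dimensions. *Communications of the ACM*, 51(1):117–122, 2008.

[ALWZ25] K. Aydin, H. Lin, D. P. Woodruff, and P. Zhong. Nearly-linear time and massively parallel algorithms for k-anonymity. In *NeurIPS*, 2025.

[BFO+26] S. Bhore, A. Filtser, E. Oh, H. Shin, and H. Singh. Geometric hashing in MPC with applications to clustering and stochastic embeddings. arXiv:2610.21371, 2026.

[BNN13] R. Bredereck, A. Nichterlein, and R. Niedermeier. Pattern-guided k-anonymity. *Algorithms*, 6(4), 2013.

[Chr17] T. Christiani. Fast locality-sensitive hashing frameworks for approximate near neighbor search. arXiv:1708.07586, 2017.

[DKT17] S. Dahlgaard, M. B. T. Knudsen, and M. Thorup. Fast similarity sketching. In *FOCS*, 2017.

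[EMMZ22] A. Epasto, M. Mahdian, V. Mirrokni, and P. Zhong. Massively parallel and dynamic algorithms for minimum size clustering. In *SODA*, 2022.

[GSZ11] M. T. Goodrich, N. Sitchinava, and Q. Zhang. Sorting, searching, and simulation in the MapReduce framework. In *ISAAC*, 2011.

[IM98] P. Indyk and R. Motwani. Approximate nearest neighbors: towards removing the curse of dimensionality. In *STOC*, 1998.

[KOR00] E. Kushilevitz, R. Ostrovsky, and Y. Rabani. Efficient search for approximate nearest neighbor in high dimensional spaces. *SIAM Journal on Computing*, 30(2), 2000.

[KT12] B. Kenig and T. Tassa. A practical approximation algorithm for optimal k-anonymity. *Data Mining and Knowledge Discovery*, 25:134–168, 2012.

[MW04] A. Meyerson and R. Williams. On the complexity of optimal k-anonymity. In *PODS*, 2004.

[PS07] H. Park and K. Shim. Approximate algorithms for k-anonymity. In *SIGMOD*, 2007.

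[RSL77] D. J. Rosenkrantz, R. E. Stearns, and P. M. Lewis II. An analysis of several heuristics for the traveling salesman problem. *SIAM Journal on Computing*, 6(3), 1977.

[Swe02] L. Sweeney. k-anonymity: A model for protecting privacy. *International Journal of Uncertainty, Fuzziness and Knowledge-Based Systems*, 10(5):557–570, 2002.

[TV85] R. E. Tarjan and U. Vishkin. An efficient parallel biconnectivity algorithm. *SIAM Journal on Computing*, 14(4), 1985.

## A Implementation in the MPC Model

Let $M=nd$ be the input size, measured in words of $O(\log M)$ bits. Each machine can store, send and receive $O(M^\delta)$ words per round. An algorithm is *fully scalable* if it works for every constant $\delta\in(0,1)$. We use two standard results, neither of which is needed for Theorem 1.1.

* **[GSZ11]** For $m\le M^{O(1)}$, each of the following takes $O(1)$ rounds and $\widetilde O(m)$ total space, with high probability: sorting $m$ items of $O(1)$ words; computing $m$ prefix sums; and simulating one step of a concurrent-read, concurrent-write PRAM with $m$ processors and cells. Concurrent writes may be combined by a commutative semigroup operation, such as sum or minimum.
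* **[TV85]** A preorder of a rooted tree with $O(n)$ vertices can be computed in $O(\log n)$ PRAM steps with $O(n)$ processors and cells.

*Proof of Theorem 1.2.* The keys, buckets and cycles of Algorithm 1 do not depend on which records already have pointers. We can therefore process all keys of all phases and all runs simultaneously.

*Buckets.* View the symbols as elements of a prime field $\mathbb F$ whose size is a sufficiently large polynomial in $M$. For each pool set $A_i$, draw independent uniform coefficients $r_{ij}\in\mathbb F$, and compute $h_i(p)=\sum_{j\in A_i}r_{ij}\,p[j]$ for every record $p$. The *fingerprint* of $p$ for the key with index set $I$ is $\sum_{i\in I}h_i(p)$. All fingerprints take $O(1)$ PRAM steps with $\widetilde O(nd+nN)$ processors.

Records that agree on a key have equal fingerprints. Records that disagree have equal fingerprints with probability $1/|\mathbb F|$. By a union bound, the fingerprints identify all buckets correctly with high probability.

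*Pointers.* Give each pair of a key and a record a random tag of $O(\log M)$ bits, so that the tags are distinct with high probability. Sort the pairs by key number, fingerprint and tag. Each bucket becomes an interval in uniformly random order, which we read cyclically. A prefix sum numbers the intervals, and concurrent writes find their endpoints. This gives all bucket sizes and successors. With one minimum-write, each record then selects its first large bucket, and hence its pointer.

*Groups.* Every record has one pointer, so each component of $G_f$ has exactly one directed cycle. By the proof of Lemma 3.2, these cycles are exactly the large buckets that were selected by all their members. We find them by counting, and delete one pointer from each. This leaves a rooted spanning tree of every component.

Attach the roots to a dummy root and compute a preorder, in $O(\log n)$ rounds. Each component is then an interval that begins at its root, and prefix sums cut it into the groups of Lemma 3.1. We obtain every $V(P)$ by comparing consecutive records within groups, which takes $O(1)$ PRAM steps with $nd$ processors per run. Finally, we sum the costs and select the cheapest run.

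The computation takes $O(\log n)$ rounds and $\widetilde O(nd+nN)=\widetilde O\big(nd+n\cdot(n/k)^\varepsilon\big)$ total space. With high probability it simulates the algorithm of Theorem 1.1 exactly, so it has the same approximation guarantee. □
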